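\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\sgn}{sgn}

\title{Hardness and dimension-free computation for the optimal reinsurance problem under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the cost of solving the optimal reinsurance problem with exponential utility, when claims are driven by an unobservable factor and premia are computed from the filter. Our main result concerns the finite-state Markov modulated risk model with excess-of-loss reinsurance, expected value premia and no interest. Fix rational parameters and a finitely supported claim size distribution such that the full information retention is below the smallest claim and the business is not exactly at break-even. Then approximating the optimal certainty equivalent over a horizon $T$ within $T^{1/4}$ is PSPACE-complete. In the worst case, strategies of this accuracy cannot be computed in polynomial time unless $\mathrm{PSPACE}=\mathrm{BPP}$, and have no circuits of polynomial size unless $\mathrm{PSPACE}=\mathrm{PH}$. In the other direction, for any factor with bounded claim intensity, a Monte Carlo scheme reaches relative accuracy $\varepsilon$ with $(2n)^{O(K+\log(1/\varepsilon))}$ evaluations of the filter. Here $K\ge1$ bounds the aggregate risk and loadings, measured against the risk tolerance, and $n\ge K$ bounds the maximal intensity times the horizon. The dimension of the filter does not enter this bound.
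\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, computational complexity, backward stochastic differential equations, multilevel Monte Carlo.\\
\textbf{\textit{JEL Classification codes:}} G220, C610, C630.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G35, 68Q17, 65C05.

\section{Introduction}

This paper asks whether the optimal reinsurance strategy of a partially informed insurer can be computed. An insurer sees the dates and the amounts of her claims, but not the environment which produces them. \citet{LB} modelled this environment by a hidden Markov chain and characterized the optimal retention through a generalized Hamilton-Jacobi-Bellman equation; see \citet{BL} for a Bayesian model. \citet{BC} allowed a general Markov factor and premia which are updated with the filter. Their filter is infinite-dimensional, and they characterized the solution by a Backward Stochastic Differential Equation (BSDE). \citet{BCCS} extended that approach to clustered claims.

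In these works the optimal retention is expressed through an unknown function of the filter or of the claims history. Approximation methods for partially observed control are being actively developed \citep{DPY,HCFS}. However, we know of no result on how much work the reinsurance problem requires. There are reasons to expect it to be easy. Reinsurance affects neither the factor nor the observations, so the insurer has no motive to experiment. For a finite chain the filter is a product of matrices, and in standard cases the full information problem has a closed-form solution.

We prove that the problem is nevertheless as hard as any problem solvable with polynomial memory, a class called PSPACE which contains NP. This already happens for a time-homogeneous irreducible chain with claim intensities in $[1/2,3/2]$, under excess-of-loss reinsurance, expected value premia and zero interest. The risk aversion, the loadings and a finitely supported claim size distribution are rational and fixed in advance. We require that the full information retention lie below the smallest claim, and we exclude one break-even case, in which the problem is trivial. Then it is PSPACE-complete to approximate the optimal certainty equivalent within $T^{1/4}$, where $T$ is the horizon (Theorem \ref{th:main}). Under standard conjectures of complexity theory, strategies of this accuracy can be neither computed in polynomial time nor stored in circuits of polynomial size. The latter statement covers finite-precision neural networks, however long they are trained.

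The reason is that reinsurance hedges news about future premia only if the news arrives slowly. Slow news is valued by an average. Sudden news cannot be hedged, and exponential utility values it almost at its worst outcome. By alternating the two, the environment makes the insurer evaluate a game against nature in the sense of \citet{P85}. The alternation of linear and nonlinear valuation is familiar from indifference pricing \citep{MZ}, and we take the device of hiding one clause of a formula from \citet{PT}. The hardness results of that paper and of \citet{LGM} concern decision processes in which the control moves the hidden state, so they do not apply here.

Our second result gives a regime in which the problem is tractable, for general factors, contracts and premia (Theorem \ref{th:alg}). We assume a bounded intensity and a bound $K$ on the aggregate risk and loadings in units of the risk tolerance. For fixed $K$ and fixed accuracy, the number of evaluations of the filter is polynomial in the size of the portfolio and independent of the dimension of the filter. The scheme is of the multilevel Picard type introduced by \citet{EHJK}, which \citet{BJKK} applied to discounted Bellman equations. What we add is an error estimate in which the depth of the recursion is governed by $K$ rather than by the number of claims.

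Section \ref{sec:form} describes the model and our measure of cost. In Section \ref{sec:bsde} we solve the BSDE by simulation. Section \ref{sec:hard} proves the hardness theorem, and Section \ref{sec:concl} discusses what remains open.

\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

We use the model of \citet{BC}. Let $T>0$ and let $Y$ be a c\`adl\`ag Markov process with values in a Polish space. Conditionally on $Y$, the claims $(T_i,Z_i)$ form a Poisson random measure $m(dt,dz)$ on $[0,T]\times(0,+\infty)$ with intensity
\[
\lambda(t,Y_t)F_Z(t,Y_t,dz)\,dt,\qquad 0<\lambda\le\Lambda,
\]
where $F_Z$ is a probability kernel. We write $\lambda_t=\lambda(t,Y_t)$. The number of claims up to time $t$ is $N_t$, and their list is $H_t$. The insurer observes only $H_t$.

A \emph{state} is a pair $x=(t,h)$, where $h$ is a finite list of claims up to time $t$. We denote by $x\oplus z$ the state obtained by appending the claim $(t,z)$. In its own filtration, $m$ has the compensator $\nu(t,H_{t^-},dz)\,dt$ obtained by integrating $\lambda F_Z(dz)$ against the filter \citep[Section 2.3]{BC}. We fix a version of $\nu$ whose total mass $\hl(x)$ lies in $(0,\Lambda]$ at every state, and we set $\tilde m=m-\nu\,dt$. The symbol $\E_x$ refers to the claims process continued from $x$ with this compensator. A subscript $t$, as in $\hl_t$, means evaluation at $(t,H_{t^-})$.

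\begin{example}[Markov modulated risk model]\label{ex:mm}
Suppose that $F_Z$ is a fixed distribution. Then $\nu(x,dz)=\hl(x)F_Z(dz)$. If the claims of $x$ occur at $t_1,\dots,t_j$, Bayes' formula gives
\begin{equation}\label{eq:lik}
\hl(x)=\frac{\cL_t(t_1,\dots,t_j,t)}{\cL_t(t_1,\dots,t_j)},\qquad
\cL_t(t_1,\dots,t_j)\doteq\E\Bigl[e^{-\int_0^t\lambda_s\,ds}\prod_{i\le j}\lambda_{t_i}\Bigr],
\end{equation}
and $\cL_T$ is the density of the claim times. We speak of the Markov modulated model when, in addition, $Y$ is a finite time-homogeneous irreducible chain and $\lambda$ depends on $Y$ only. Then $\cL_t$ is computed by multiplying diagonal matrices and matrix exponentials, so filtering takes polynomial time.
\end{example}

\subsection{Problem statement}

At retention level $u\in[0,I]$, where $I\le+\infty$, the insurer pays the part $g(z,u)$ of a claim $z$. The function $g$ is continuous and nondecreasing in $u$, with $g(z,0)=0$ and $g(z,I)=z$. The main examples are $g=uz$ (proportional) and $g=z\wedge u$ (excess-of-loss). She receives premia at rate $c(x)$ and pays for reinsurance at a rate $q(x,u)$ which is continuous in $u$. Under the expected value principle, with loadings $\theta>\theta_i>0$,
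\begin{equation}\label{eq:evp}
c(x)=(1+\theta_i)\int z\,\nu(x,dz),\qquad q(x,u)=(1+\theta)\int(z-g(z,u))\,\nu(x,dz).
\end{equation}

A strategy is a measurable function of the state, $u_t=u(t,H_{t^-})$. It may also depend on a random seed independent of the claims, and expectations then include the seed. Let $R\ge0$ be the interest rate, $\eta>0$ the risk aversion and $\eta_t\doteq\eta e^{R(T-t)}$. The initial capital plays no role and we take it to be zero. The terminal wealth $X^u_T$ satisfies $e^{-\eta X^u_T}=\cE^u_T$, where
\[
\cE^u_t\doteq\exp\Bigl(\int_0^t\!\!\int\eta_sg(z,u_s)\,m(ds,dz)-\int_0^t\eta_s\bigl(c_s-q_s(u_s)\bigr)\,ds\Bigr).
\]
Maximizing the expected exponential utility amounts to finding
\[
V_0\doteq\inf_u\E[\cE^u_T].
\]
The optimal certainty equivalent is $-\eta^{-1}\log V_0$. The \emph{loss} of a strategy is its shortfall in certainty equivalent, $\eta^{-1}\log(\E[\cE^u_T]/V_0)$.

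\subsection{Size of the problem and cost of a solution}

For $x=(t,h)$ let us define
\begin{gather*}
w(t,z,u)\doteq e^{\eta_tg(z,u)}-1,\qquad \bar w(t,z)\doteq w(t,z,I),\\
k(x,u)\doteq\int w(t,z,u)\,\nu(x,dz)-\eta_t\bigl(c(x)-q(x,u)\bigr).
\end{gather*}

\begin{assumption}\label{ass:K}
There is a constant $K\ge1$ such that, for all $x$ and $u$,
\[
T|k(x,u)|\le K,\qquad T\int\bar w(t,z)^2\,\nu(x,dz)\le K.
\]
We set $n\doteq\max\{\Lambda T,K\}$.
\end{assumption}

\begin{remark}\label{rem:K}
Suppose that the premia are given by Eq.~\eqref{eq:evp} and that $\eta e^{RT}Z_i\le\epsilon_0\le1$. Then
\[
k=\int\bigl[w-\eta_tg+\eta_t\bigl(\theta(z-g)-\theta_iz\bigr)\bigr]\,d\nu,
\]
so we may take $K=\max\{1,3\Lambda T\epsilon_0(\epsilon_0+\theta)\}$. In the usual scaling of a large portfolio, $\epsilon_0$ and $\theta$ are of order $(\Lambda T)^{-1/2}$. Then $K$ stays bounded as the number of claims grows.
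\end{remark}

\begin{definition}
A \emph{filter call} at a state $x$ returns $\hl(x)$, the function $k(x,\cdot)$ and a draw from $\nu(x,\cdot)/\hl(x)$.
\end{definition}

A filter call requires only the predictive distribution from which the premia \eqref{eq:evp} are computed. By thinning a Poisson process of rate $\Lambda$, the claims can be continued from any state with at most $n$ filter calls on average.

\section{The BSDE approach}\label{sec:bsde}

Throughout this section Assumption \ref{ass:K} holds. We rescale time so that $T=1$, which changes neither $K$ nor $n$. For a bounded measurable function $\varphi$ of the state we put
\[
G\varphi(x)\doteq\E_x\Bigl[\int_t^1\varphi(s,H_s)\,ds\Bigr],\qquad
\Gamma\varphi(x,z)\doteq G\varphi(x\oplus z)-G\varphi(x).
\]
Conditioning on the next claim shows that $G\varphi(\cdot,h)$ is absolutely continuous, with derivative $-\varphi-\int\Gamma\varphi\,d\nu$. Hence $y_t=G\varphi(t,H_t)$ solves
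\begin{equation}\label{eq:bsde}
dy_t=-\varphi_t\,dt+\int\Gamma\varphi_t(z)\,\tilde m(dt,dz),\qquad y_1=0.
\end{equation}
We also introduce the linear operator
\[
\cA\varphi(x,u)\doteq k(x,u)G\varphi(x)+\int\Gamma\varphi(x,z)\,w(t,z,u)\,\nu(x,dz).
\]
The next proposition is the characterization of \citet{BC}, written for the value process $1+G\varphi^*(t,H_t)$. We include a short proof under our assumptions.

\begin{prop}\label{prop:ver}
There is a unique bounded measurable $\varphi^*$ such that $\varphi^*=\min_u\Psi(\cdot,u)$, where $\Psi\doteq k+\cA\varphi^*$. Moreover, $V_0=1+G\varphi^*(0,\emptyset)\ge e^{-K}$. Every strategy satisfies $\E[(\cE^u_t)^2]\le e^{3K}$ and
\begin{equation}\label{eq:gap}
\E[\cE^u_1]=V_0+\E\Bigl[\int_0^1\cE^u_t\bigl(\Psi_t(u_t)-\varphi^*_t\bigr)\,dt\Bigr].
\end{equation}
\end{prop}

\begin{proof}
We have $|k|+2\int\bar w\,d\nu\le K+2\sqrt{Kn}\le3n$. Therefore $\varphi\mapsto\min_u(k+\cA\varphi)$ is a contraction of ratio $1/2$ for the norm $\sup_xe^{6nt}|\varphi(x)|$. This gives $\varphi^*$.

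By It\^o's formula, $d\cE^u_t=\cE^u_{t^-}(k\,dt+\int w\,d\tilde m)$. The drift of $(\cE^u)^2$ is $(2k+\int w^2d\nu)(\cE^u)^2$, which gives the second moment bound. The drift of $\cE^u$ is at least $-K\cE^u$, which gives $\E[\cE^u_1]\ge e^{-K}$.

By Eq.~\eqref{eq:bsde} and the product rule, $\cE^u_t(1+G\varphi^*(t,H_t))$ has drift $\cE^u_t(\Psi_t(u_t)-\varphi^*_t)$. Its martingale part is square integrable, because $G\varphi^*$ is bounded. The drift is nonnegative. It vanishes for a measurable minimizer of $\Psi$, which exists since $\Psi$ is continuous on the compact set $[0,I]$. Taking expectations completes the proof.
\end{proof}

The norm in this proof involves the factor $e^{6n}$. We now replace it by a norm which involves only $K$. Fix $\delta\in(0,1/8]$ and set
\[
\beta\doteq K/\delta^2,\qquad
\varpi_t\doteq e^{\beta t}\prod_{T_i\le t}\bigl(1+\delta^{-2}\bar w(T_i,Z_i)^2\bigr),\qquad
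\|\varphi\|^2\doteq\E\Bigl[\int_0^1\varpi_t\,\varphi(t,H_t)^2\,dt\Bigr].
\]
Assumption \ref{ass:K} gives $\E[\varpi_t]\le e^{2\beta}$. For a function of $(x,u)$ we take the supremum of its square over $u$ inside the integral. For a randomized function, the expectation includes its seed. Weights which grow by a constant factor at each jump were used by \citet{CFJ}.

\begin{lemma}\label{lem:contr}
If $\varphi$ is bounded, then $\|\cA\varphi\|\le2\delta\|\varphi\|$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\varpi_ty_t^2$. The stochastic integral is a martingale, since its integrand is bounded by a multiple of $\varpi_{t^-}$. The jumps of $\varpi$ contribute nonnegative terms, which we drop. As $y_1=0$, we obtain
\[
\beta\|G\varphi\|^2+\E\Bigl[\int_0^1\varpi_t\int(\Gamma\varphi_t)^2\,d\nu_t\,dt\Bigr]\le2\|G\varphi\|\,\|\varphi\|.
\]
Thus $\|G\varphi\|\le2\|\varphi\|/\beta$, and the second term on the left is at most $\|\varphi\|^2/\beta$. By the Cauchy-Schwarz inequality,
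\[
\|\cA\varphi\|\le\bigl(2K/\beta+\sqrt{K/\beta}\bigr)\|\varphi\|=(2\delta^2+\delta)\|\varphi\|.\qedhere
\]
\end{proof}

\subsection{A multilevel scheme}

To \emph{advance} a state $(t,h)$ means to draw a uniform time in $[t,1]$ and to simulate the claims up to that time. Given $x$, advance it to $x'$. Independently, draw $Z$ from $\nu(x,\cdot)/\hl(x)$ and advance $x\oplus Z$ to $x''$. One \emph{sample} is the function
\begin{equation}\label{eq:sample}
u\mapsto(1-t)\Bigl[k(x,u)\varphi(x')+\hl(x)\,w(t,Z,u)\bigl(\varphi(x'')-\varphi(x')\bigr)\Bigr].
\end{equation}
Here $\varphi$ may be a randomized procedure, which is called with fresh seeds. We write $\bar\varphi(x)\doteq\E[\varphi(x)]$, so that a sample has mean $\cA\bar\varphi(x,\cdot)$. We denote by $\cA_b\varphi$ the average of $b$ independent samples.

\begin{lemma}\label{lem:noise}
There is an absolute constant $c_0\ge1$ such that, if $\sup_x\E[\varphi(x)^2]<+\infty$,
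\[
\|\cA_b\varphi-\cA\bar\varphi\|\le\delta\sqrt{c_0n/b}\,\|\varphi\|.
\]
\end{lemma}

\begin{proof}
We use the following case of \citet[Theorem 2.14.1]{VW}. Let $\{f_u\}$ be continuous in $u$, with $|f_u|\le f$. Suppose that, in $L^2$ of every probability measure and for every $\epsilon>0$, this family is covered by $1+\epsilon^{-2}$ balls of radius $\epsilon\|f\|_2$. Then the supremum over $u$ of the error of an average of $b$ independent copies has second moment at most $C\E[f^2]/b$, with $C$ absolute.

Let $f_u$ be the second term of \eqref{eq:sample}. Since $w$ is nonnegative and nondecreasing in $u$, we have $\|f_u-f_{u'}\|_2^2\le\bigl|\|f_u\|_2^2-\|f_{u'}\|_2^2\bigr|$. So the covering condition holds with $f=|f_I|$. In the first term of \eqref{eq:sample}, $u$ enters only through the deterministic factor $k$. Writing $\psi(x)=\E[\varphi(x)^2]$, we get
\[
\E\Bigl[\sup_u|\cA_b\varphi-\cA\bar\varphi|^2(x,u)\Bigr]\le\frac{C'}{b}\Bigl[(K^2+nK)\,G\psi(x)+n\int\bar w^2\,G\psi(x\oplus z)\,\nu(x,dz)\Bigr].
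\]
We integrate this against the weight. Since $\int_0^s\varpi_t\,dt\le\varpi_s/\beta$, we have $\E[\int_0^1\varpi_t\,G\psi_t\,dt]\le\|\varphi\|^2/\beta$. By the definition of the compensator, the weighted integral of $\int\bar w^2\,G\psi(x\oplus z)\,d\nu$ equals
\[
\E\Bigl[\sum_i\varpi_{T_i^-}\,\bar w(T_i,Z_i)^2\int_{T_i}^1\psi(s,H_s)\,ds\Bigr].
\]
This is at most $\delta^2\|\varphi\|^2$, because $\varpi_{T_i^-}\bar w(T_i,Z_i)^2$ is $\delta^2$ times the jump at $T_i$ of the increasing process $\varpi$. The total is at most $3C'n\delta^2\|\varphi\|^2/b$.
\end{proof}

Let $B\doteq\lceil c_0n/\delta^2\rceil$. We define randomized procedures by $\Psi^0\doteq0$ and
\begin{equation}\label{eq:mlp}
\varphi^j\doteq\min_u\Psi^j(\cdot,u)\quad(j\ge0),\qquad
\Psi^j\doteq k+\sum_{l=1}^{j-1}\cA_{B^{j-l}}\bigl(\varphi^l-\varphi^{l-1}\bigr)\quad(j\ge1).
\end{equation}
Let $u^j(x)$ be the smallest minimizer of $\Psi^j(x,\cdot)$, with one seed used for all $x$. Let $V^j$ be $1$ plus the sum over $l=1,\dots,j$ of the averages of $B^{j+1-l}$ independent copies of $(\varphi^l-\varphi^{l-1})(x')$, where $x'$ is obtained by advancing $(0,\emptyset)$.

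\begin{theorem}\label{th:alg}
Suppose that Assumption \ref{ass:K} holds and let $\varepsilon\in(0,1)$. One can choose $\delta$ and $j$ so that
\begin{equation}\label{eq:acc}
\E\bigl[(V^j-V_0)^2\bigr]^{1/2}\le\varepsilon V_0,\qquad\E\bigl[\cE^{u^j}_T\bigr]\le(1+\varepsilon)V_0,
\end{equation}
and so that computing $V^j$, or $u^j$ at any given state, takes on average at most
\[
(2n)^{C(K+\log(1/\varepsilon))}
\]
filter calls and minimizations over $[0,I]$, where $C$ is an absolute constant. For any $\alpha>0$, another choice achieves \eqref{eq:acc} at cost $C(n,\alpha)\,\varepsilon^{-2-\alpha}$.
\end{theorem}

\begin{proof}
By induction, $\sup_x\E[\sup_u\Psi^j(x,u)^2]<+\infty$, so both lemmas apply. Put $e_j\doteq\|\Psi^j-\Psi\|$ and note that $\|\varphi^j-\varphi^*\|\le e_j$. Lemma \ref{lem:contr} gives $e_0\le\|k\|+2\delta e_0$, hence $e_0\le2Ke^\beta$.

The sum in \eqref{eq:mlp} telescopes in the mean, so $\Psi^j$ has mean $k+\cA\bar\varphi^{j-1}$. The two lemmas and the choice of $B$ yield
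\[
e_j\le2\delta e_{j-1}+\delta\sum_{l=1}^{j-1}\delta^{j-l}(e_l+e_{l-1}).
\]
If $e_l\le(4\delta)^le_0$ for all $l<j$, the right-hand side is at most $(2+\frac23)\delta(4\delta)^{j-1}e_0$. Thus $e_j\le(4\delta)^je_0$ for all $j$.

Since $\varpi\ge1$, the bias of $V^j$ is at most $e_j$. Its standard deviation is at most
\[
\sum_{l=1}^j\delta^{j+1-l}(e_l+e_{l-1})\le(4\delta)^je_0.
\]
For the strategy we have $\Psi(x,u^j(x))-\varphi^*(x)\le2\sup_u|\Psi^j-\Psi|(x,u)$. Hence Eq.~\eqref{eq:gap} and the Cauchy-Schwarz inequality give $\E[\cE^{u^j}_1]-V_0\le2e^{3K/2}e_j$. As $V_0\ge e^{-K}$ and $\beta\ge64K$, both relative errors are at most $e^{2K/\delta^2}(4\delta)^j$.

Let $s_j$ be the total number of samples drawn in one evaluation of $\Psi^j$. Then $s_0=0$ and $s_j\le\sum_{l=1}^{j-1}B^{j-l}(1+2s_l+2s_{l-1})$, so $s_j\le(6B)^j$ by induction. In the same way, $V^j$ needs at most $(6B)^{j+1}$ samples. Each sample accounts for $O(n)$ filter calls on average and for at most four minimizations.

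The first bound follows with $\delta=1/8$ and $j=\lceil(128K+\log(1/\varepsilon))/\log2\rceil$. The second follows by taking $\delta$ small, because $K\le n$ and $\log(6B)/\log(1/(4\delta))\to2$ as $\delta\to0$.
\end{proof}

\section{Hardness of the Markov modulated risk model}\label{sec:hard}

The cost in Theorem \ref{th:alg} is exponential in $K$. We now study a family of models with $K=O(T)$ and polynomial-time filtering, and we show that it is intractable. We return to the original time scale and write $\varrho\doteq1+\theta$.

\begin{assumption}\label{ass:hard}
The contract is excess-of-loss, $R=0$, and the premia are given by Eq.~\eqref{eq:evp}. The numbers $\eta,\theta,\theta_i$ are rational. The claim size distribution $F_Z$ is fixed and consists of finitely many rational atoms with rational weights, the smallest atom being $z_0$. Moreover,
\[
\eta z_0>\log\varrho,\qquad\kappa\doteq\theta-\varrho\log\varrho+\eta(\theta-\theta_i)\E[Z]\ne0.
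\]
\end{assumption}

These data are fixed once and for all, and constants in this section may depend on them. For any rational $\eta,\theta,\theta_i$, a large enough constant claim size satisfies the assumption. In that case all contracts $g$ are equivalent, so proportional reinsurance is covered too.

Let $\Q$ be the measure under which $m$ has compensator $\varrho\,\nu\,dt$. Given a strategy $u$, we define
\[
\gamma_t(z)\doteq\log\varrho-\eta(z\wedge u_t),\qquad
M^u_t\doteq\int_0^t\!\!\int\gamma_s(z)\bigl(m(ds,dz)-\varrho\hl_sF_Z(dz)\,ds\bigr).
\]
Since $\gamma$ is bounded, $M^u$ is a $\Q$-martingale.

\begin{lemma}\label{lem:Q}
Every strategy satisfies
\[
\E[\cE^u_T]=\E^\Q\Bigl[\exp\Bigl(\kappa\int_0^T\hl_t\,dt-M^u_T\Bigr)\Bigr].
\]
Every predictable process $\gamma$ which does not depend on $z$ and satisfies $|\gamma|\le\gamma_0\doteq\min\{\log\varrho,\eta z_0-\log\varrho\}$ comes from a strategy.
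\end{lemma}

\begin{proof}
By Girsanov's theorem \citep{Br}, $d\Q/d\mathbb P=\varrho^{N_T}\exp(-\theta\int_0^T\hl_t\,dt)$. Also
\[
\log\cE^u_T=\int_0^T\!\!\int\eta(z\wedge u_t)\bigl(m(dt,dz)-\varrho\hl_tF_Z(dz)\,dt\bigr)+\eta(\theta-\theta_i)\E[Z]\int_0^T\hl_t\,dt.
\]
Dividing $\cE^u_T$ by the density gives the formula. For the second statement, take $u_t=(\log\varrho-\gamma_t)/\eta\in[0,z_0]$.
\end{proof}

\begin{remark}
In the break-even case $\kappa=0$, Jensen's inequality shows that the constant retention $\eta^{-1}\log\varrho$ is optimal for every factor. Under full information, with premia based on $\lambda_t$, the same argument applies conditionally on $Y$ for every $\kappa$. That retention is then optimal, and the value $\E[\exp(\kappa\int_0^T\lambda_t\,dt)]$ is given by one matrix exponential in the Markov modulated model.
\end{remark}

\subsection{Encoding a game in the claim intensity}

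Consider a conjunction of $r$ clauses in variables $v_1,\dots,v_d\in\{-1,1\}$, where no clause contains a variable twice. Each variable is labelled \emph{chosen} or \emph{random}, and the variables are set in order. Random variables are set by fair coins. Chosen variables are set by a player who sees all earlier values. We use the following theorem: for clauses with at most three literals, it is PSPACE-hard to distinguish the case in which the player can satisfy the formula surely from the case in which he succeeds with probability at most $1/2$. It follows by applying the Cook-Levin encoding to the protocol of \citet{Sh}, which has public coins and perfect completeness; see also \citet{CFLS}.

We prepend a random variable, now called $v_1$, and add to every clause the literal $v_1=-1$. The clauses then have at most four literals, and it is PSPACE-hard to distinguish:
\begin{itemize}
\item \emph{Yes instances}, in which the player can win surely;
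\item \emph{No instances}, in which every way of playing leaves an expected fraction of at least $1/(4r)$ of the clauses violated.
\end{itemize}
In both cases the formula is satisfied whenever $v_1=-1$. We may assume that $d+r$ is large, and $o(\cdot)$ refers to $d+r\to\infty$. We put
\[
D\doteq(d+r)^6,\qquad S\doteq\tfrac38|\kappa|D,\qquad\Delta\doteq\frac1{c_1D},\qquad L\doteq c_2D^3,\qquad\tau\doteq D^{-3},
\]
where $c_1,c_2$ are fixed positive even integers such that
\begin{equation}\label{eq:par}
2S\Delta\le\gamma_0,\qquad\Delta^2L/8\ge2\varrho D+4S.
\end{equation}

We first build an \emph{auxiliary model} with a time-dependent intensity. Its hidden factor consists of independent fair signs $\xi_1,\dots,\xi_d$ and an independent, uniformly distributed clause $\chi$. We set $\xi_{d+1}=\xi_{d+2}=1$ if the assignment $(\xi_1,\dots,\xi_d)$ violates $\chi$, and $\xi_{d+1}=\xi_{d+2}=-1$ otherwise.

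Let $\sigma(t)=\min\{1,4t,4-4t\}$ on $[0,1]$, extended by $\sigma(t+1)=-\sigma(t)$. We divide $[0,T]$ into $d+2$ consecutive blocks, and in block $i$ we take
\[
\lambda_t\doteq1+a(t)\,\xi_i.
\]
The signal $a$ is given by the following table, in which $t$ is measured from the start of the block.
\begin{center}
\begin{tabular}{llll}
\hline
Type&Index&Length&Signal $a(t)$\\
\hline
fast&$i\le d$ with $v_i$ chosen&$2$&$\sigma(t)/2$\\
slow&$i\le d$ with $v_i$ random, and $i=d+1$&$L$&$\Delta\,\sigma(t/\tau)$\\
final&$i=d+2$&$D$&$-\sgn(\kappa)\,|\sigma(t)|/2$\\
\hline
\end{tabular}
\end{center}
Thus $T$ is an integer with $D^3\le T=O(dD^3)$, and the first block is $[0,L]$. The integral of $\kappa a$ over the final block is $-S$.

During block $i$, let $p_t$ be the conditional mean of $\xi_i$ given the claims, and let $\bar p_i$ be its value at the end of the block. Then $\hl_t=1+a(t)p_{t^-}$. By Bayes' formula, $p$ jumps to $(p+a)/(1+ap)$ at a claim and has derivative $-a(1-p^2)$ between claims. Hence, inside a block,
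\begin{equation}\label{eq:p}
dp_t=b_t\,(dN_t-\varrho\hl_t\,dt)+\theta a(t)(1-p_t^2)\,dt,\qquad
b_t\doteq\frac{a(t)(1-p_{t^-}^2)}{1+a(t)p_{t^-}}.
\end{equation}
In a slow block, $|b_t|\le2\Delta$.

For $i\le d$, the process $p$ starts block $i$ at $0$. The likelihood of the first $d$ blocks factorizes, so $\xi_1,\dots,\xi_d,\chi$ are still conditionally independent at the end of block $d$, and $\chi$ is still uniform. Therefore $p$ starts block $d+1$ at $2W_d(\bar p_1,\dots,\bar p_d)-1$. Here $W_d$ denotes the expected fraction of clauses violated by independent signs with the given means. It is affine in each argument.

We need two error terms:
\[
\cR\doteq4\Delta^2\tau(N_T+T),\qquad\Theta\doteq\sup_{t\text{ in the final block}}|p_t-\bar p_{d+1}|.
\]

\begin{lemma}\label{lem:filter}
The following statements hold.
\begin{enumerate}
\item[(a)] The sum over the slow blocks of $|\int ap\,dt|$ is at most $\cR$, and so is the sum of $|\int a(1-p^2)\,dt|$.
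\item[(b)] Given any history at the start of a slow block $i$, $\E^\Q[1-\bar p_i^2]\le2e^{-2\varrho D-4S}$.
\item[(c)] Given any history at the start of block $d+1$, $\E^\Q[\Theta]\le e^{-4S}$.
\item[(d)] $\bigl|\kappa\int_0^T\hl_t\,dt-\kappa T+S\bar p_{d+1}\bigr|\le|\kappa|(d+\cR)+S\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a slow block, the primitive of $a$ is bounded by $\Delta\tau$ and vanishes at both ends. If the block contains $N$ claims, the total variation of $p$ on it is at most $2\Delta(N+L)$. Integrating by parts, each of the two integrals is at most $4\Delta^2\tau(N+L)$ in absolute value.

(b) Let $\zeta=\sqrt{1-p^2}$. Between claims $\zeta'=ap\zeta$, and a claim multiplies $\zeta$ by $\sqrt{1-a^2}/(1+ap)$. The drift of $\zeta$ under $\Q$ is therefore
\[
\zeta\bigl[ap+\varrho(\sqrt{1-a^2}-1-ap)\bigr]\le-\zeta\,(\theta ap+a^2/2).
\]
Since $\int a^2\,dt\ge\Delta^2L/2$, at the end of the block we have $\E^\Q[\zeta e^{\theta\int ap\,dt}]\le e^{-\Delta^2L/4}$. Under $\Q$, the number $N$ is dominated by a Poisson variable of mean $2\varrho L$, and $\Delta^2\tau L=o(1)$. So the estimate in the proof of (a) gives $\E^\Q[e^{-\theta\int ap\,dt}]\le4$. By the Cauchy-Schwarz inequality,
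\[
\E^\Q[\zeta^2]\le\E^\Q[\zeta^{1/2}]\le2e^{-\Delta^2L/8},
\]
and we conclude by \eqref{eq:par}.

(c) Condition on the history at the start of the final block. Let $f(t)$ be the $\Q$-expected total variation of $p$ during its first $t$ units of time. This variation accrues at mean rate $(1+\varrho)|a|(1-p^2)\le\varrho(1-p^2)$. Hence $f'\le\varrho(1-\bar p_{d+1}^2+2f)$, and Gronwall's lemma gives $f(D)\le\frac12e^{2\varrho D}(1-\bar p_{d+1}^2)$. Now apply (b).

(d) We split $\kappa\int_0^Tap\,dt$ over the blocks. Each fast block contributes at most $|\kappa|$ in absolute value, and the slow blocks together at most $|\kappa|\cR$. The contribution of the final block differs from $-S\bar p_{d+1}$ by at most $S\Theta$.
\end{proof}

\subsection{Bounds on the value}

We define functions $W_{i-1}$ on $[-1,1]^{i-1}$ by backward induction. If $v_i$ is chosen, $W_{i-1}$ is the minimum of $W_i(\cdot,1)$ and $W_i(\cdot,-1)$. If $v_i$ is random, it is their average. Each $W_i$ takes values in $[0,1]$ and is concave in each argument separately. The number $W_0$ is the least expected fraction of violated clauses. So $W_0=0$ for a Yes instance and $W_0\ge1/(4r)$ for a No instance.

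In the auxiliary model we set
\[
J(u)\doteq\log\E[\cE^u_T]-\kappa T-S.
\]
The first bound is obtained by hedging the slow news.

\begin{prop}\label{prop:up}
There is a strategy with $J(u)\le-2SW_0+|\kappa|d+1$.
\end{prop}

\begin{proof}
For a slow block $i\le d$ let
\[
\alpha_i\doteq W_i(\bar p_1,\dots,\bar p_{i-1},1)-W_i(\bar p_1,\dots,\bar p_{i-1},-1),
\]
and let $\alpha_{d+1}\doteq1$. Take $\gamma_t=-S\alpha_ib_t$ in slow block $i$, and $\gamma_t=0$ elsewhere. Then $|\gamma|\le2S\Delta\le\gamma_0$, so $\gamma$ comes from a strategy $u$.

Write $\bar W_i=W_i(\bar p_1,\dots,\bar p_i)$. By concavity, $\bar W_i\ge\bar W_{i-1}$ after a fast block, and $2\bar W_i\ge2\bar W_{i-1}+\alpha_i\bar p_i$ after a slow block $i\le d$. Moreover, $1+\bar p_{d+1}$ equals $2\bar W_d$ plus the increment of $p$ over block $d+1$. Adding up, and using Eq.~\eqref{eq:p} and Lemma \ref{lem:filter}(a), we get
\[
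1+\bar p_{d+1}\ge2W_0+\sum_{i\text{ slow}}\alpha_i\int_{\text{block }i}dp_t\ge2W_0-M^u_T/S-\theta\cR.
\]
Lemmas \ref{lem:Q} and \ref{lem:filter}(d) now yield
\[
J(u)\le-2SW_0+|\kappa|d+\log\E^\Q\bigl[e^{(S\theta+|\kappa|)\cR+S\Theta}\bigr].
\]
We have $D\Delta^2\tau T=O(d/D)$, and $N_T$ is dominated by a Poisson variable of mean $2\varrho T$. Hence $\E^\Q[e^{2(S\theta+|\kappa|)\cR}]\le2$. Since $0\le\Theta\le2$, convexity and Lemma \ref{lem:filter}(c) give $\E^\Q[e^{2S\Theta}]\le1+e^{4S}\E^\Q[\Theta]\le2$. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

The second bound shows that no strategy protects the insurer from the fast news. With the convention $\sgn0=1$, let $A_{\pm}\doteq\{\sgn\bar p_1=\pm1\}$. By Eq.~\eqref{eq:p} and Lemma \ref{lem:filter}(a),(b), both $\E^\Q[\bar p_1]$ and $\E^\Q[1-|\bar p_1|]$ are $o(1)$. Hence $\Q(A_\pm)\ge1/4$.

\begin{prop}\label{prop:low}
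Let $A=A_-$, or let $A=A_+$ and suppose that the instance is a Yes instance. Then, uniformly over all strategies,
\[
J(u)\ge-\E^\Q[M^u_L\mid A]-O(d\log^2D).
\]
\end{prop}

\begin{proof}
In either case the player has a rule which wins surely when $v_1$ has the sign prescribed by $A$. Set $v_i=\sgn\bar p_i$ for the random variables, and let this rule determine the chosen ones. A chosen $v_i$ is then known at the start of block $i$.

Put $j=\lceil\log D\rceil$. For a fast block $i$, let $B_i$ be the event that it contains exactly $j$ claims, all in the interval of length $1/2$ on which $a=v_i/2$. The intensity under $\Q$ lies in $[1/2,3\varrho/2]$. So the conditional probability $\pi_i$ of $B_i$, given the earlier blocks, is at least $e^{-3\varrho}4^{-j}/j!$. Define a probability measure $\Q'$ by
\[
\frac{d\Q'}{d\Q}=\frac{\mathbf 1_A}{\Q(A)}\prod_{i\text{ fast}}\frac{\mathbf 1_{B_i}}{\pi_i}\le e^{O(d\log^2D)},
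\]
and denote its expectation by $\E'$. Lemmas \ref{lem:Q} and \ref{lem:filter}(d) and Jensen's inequality give
\begin{equation}\label{eq:low}
J(u)\ge-\E'\bigl[M^u_T+S(1+\bar p_{d+1})+|\kappa|\cR+S\Theta\bigr]-O(d\log^2D).
\end{equation}

Under $\Q'$, the first block has the law $\Q(\cdot\mid A)\le4\Q$. Every later slow or final block has the same conditional law, given its past, as under $\Q$. On those later blocks the increments of $M^u$ have mean zero, while on each fast block they are $O(j)$. Consequently,
\[
\E'[M^u_T]=\E^\Q[M^u_L\mid A]+O(dj),\qquad\E'[\cR]=O(d/D^2),\qquad S\,\E'[\Theta]\le1.
\]

On $B_i$, the posterior odds of $\xi_i=v_i$ are $3^j$. So $\E'[1-v_i\bar p_i]\le2/D$ for the chosen variables. By Lemma \ref{lem:filter}(b), the same bound holds for the random ones. The assignment $v$ satisfies every clause, so a clause can be violated by $\xi$ only if $\xi_i\ne v_i$ for some $i$. Thus
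\[
W_d(\bar p_1,\dots,\bar p_d)\le\sum_{i\le d}\frac{1-v_i\bar p_i}{2}.
\]
Applying Eq.~\eqref{eq:p} in block $d+1$, we find $\E'[1+\bar p_{d+1}]\le2d/D+\theta\E'[\cR]$. Hence $S\,\E'[1+\bar p_{d+1}]=O(d)$, and the statement follows from \eqref{eq:low}.
\end{proof}

The auxiliary factor has exponentially many values, but at any time only five signs and one clause have to be remembered. The deterministic calendar can be replaced by the classical Erlang clock. Since exponential utility is sensitive to rare events, we have to compare the two models history by history.

\begin{lemma}\label{lem:chain}
One can construct in polynomial time a Markov modulated model with a known initial state and intensities in $[1/2,3/2]$ such that, for every strategy, $\log\E[\cE^u_T]$ differs by at most $1$ from its value in the auxiliary model. The number of states, and the numerators and denominators of all rates, are bounded by a polynomial in $d+r$.
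\end{lemma}

\begin{proof}
Extend the auxiliary intensity by $\lambda_t=1$ for $t>T$. Since $a$ vanishes at the ends of the blocks, the paths of $\lambda$ are Lipschitz with constant $4/\tau\le4T$.

Let $\mu=T^{16}$. The chain has a counter $\iota$ which runs cyclically through $0,1,\dots,2\mu T$ and advances at rate $\mu$. There is a single state with $\iota=0$, where the chain starts. On leaving it, the chain draws and stores $\chi$ and the signs of the variables in $\chi$. It also stores the sign $\xi_i$ of the block containing $\iota/\mu$. If $i>d$ or $v_i$ occurs in $\chi$, this sign is determined by the stored data. Otherwise it is drawn on entering the block. The claim intensity is $\lambda_{\iota/\mu}$. There are $O(r\mu T)$ states, and the reachable ones form an irreducible chain whose rates are as stated.

We denote the quantities of this model by primes, and we couple the two models through the same signs and clause. By Bernstein's inequality for the Poisson process, $\sup_{t\le T}|\iota_t/\mu-t|\le T^{-6}$ outside an event of probability $2e^{-T^3/4}$. Outside that event, $|\lambda'_t-\lambda_t|\le4T^{-5}$ on $[0,T]$. In both models the integrand in \eqref{eq:lik} lies between $2^{-j}e^{-3T/2}$ and $(3/2)^j$. Therefore, for $j\le T^2+1$,
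\[
|\cL'_t/\cL_t-1|\le O(T^{-3})+2\cdot3^je^{3T/2-T^3/4}=O(T^{-3}).
\]
On histories with at most $T^2$ claims, the two densities thus agree up to a factor $1+O(T^{-3})$, and so do $\hl$ and $\hl'$. For any given strategy, the two values of $\log\cE^u_T$ then differ by $O(T^{-2})$.

Finally, in both models $e^{-CT}\le\cE^u_T\le e^{C(N_T+T)}$ for a constant $C$. By Poisson domination,
\begin{equation}\label{eq:tail}
\E\bigl[\cE^u_T\mathbf 1_{\{N_T>T^2\}}\bigr]\le e^{-T^2+CT}\,\E\bigl[e^{(C+1)N_T}\bigr]\le e^{-T^2+O(T)}\,\E[\cE^u_T].
\end{equation}
The remaining histories are therefore negligible.
\end{proof}

\subsection{The main result}

An \emph{input} consists of an irreducible generator, an initial state, claim intensities in $[1/2,3/2]$ and an integer horizon $T\ge1$. All numbers are rational and written in unary, so the hardness does not come from large or very precise coefficients.

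An algorithm \emph{computes a strategy in polynomial time} if, given the input and access to the digits of $t$ and $H_{t^-}$, it returns $u_t$ in time polynomial in the size of the input and the number of claims. It may use a random seed. A Boolean circuit \emph{represents} a strategy if it returns $u_t$ from the claim sizes and finitely many digits of $t$ and of the claim times, as long as there are at most $T^2$ claims. As usual, BPP denotes randomized polynomial time and PH the polynomial hierarchy. Both are conjectured to be strictly smaller than PSPACE; see \citet{AB}.

\begin{theorem}\label{th:main}
Fix any data satisfying Assumption \ref{ass:hard}. For the Markov modulated risk model under partial information the following statements hold.
\begin{enumerate}
\item[(i)] Approximating the optimal certainty equivalent within $T^{1/4}$ is PSPACE-hard, and it can be done in polynomial space.
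\item[(ii)] If an algorithm computes in polynomial time, for every input, a strategy with loss at most $T^{1/4}$, then $\mathrm{PSPACE}=\mathrm{BPP}$.
\item[(iii)] If every input has a strategy with loss at most $T^{1/4}$ which is represented by a circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{PH}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula, we construct the input of Lemma \ref{lem:chain}. By the choice of $D$, both $T^{1/4}$ and $d\log^2D$ are $o(S/r)$.

\emph{Hardness in (i).} Since $\E^\Q[M^u_L]=0$, one of the two numbers $\E^\Q[M^u_L\mid A_\pm]$ is nonpositive. Propositions \ref{prop:up} and \ref{prop:low} therefore give
\begin{equation}\label{eq:dich}
\begin{aligned}
\inf_uJ(u)&=o(S/r)&&\text{for a Yes instance,}\\
\inf_uJ(u)&\le-\frac{S}{2r}+o(S/r)&&\text{for a No instance.}
\end{aligned}
\end{equation}
By Lemma \ref{lem:chain}, $\log V_0$ is within $1$ of $\kappa T+S+\inf_uJ(u)$. The number $\kappa T+S$ can be computed within $1$ in polynomial time. So an approximation of $-\eta^{-1}\log V_0$ within $T^{1/4}$ decides the instance.

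\emph{Polynomial space.} Let $s\ge T$ be the size of an arbitrary input, which we may assume to be large. We have $K,n=O(s)$ and $V_0\ge e^{-K}$. Hence $O(s)$ iterations of the contraction in Proposition \ref{prop:ver}, started from zero, give $V_0$ to any fixed relative accuracy. In each application of $G$ we discard the continuations with more than $s^2$ new claims. They have probability at most $e^{-s^2+O(s)}$, and the iteration amplifies this error by at most $e^{O(s)}$.

Only histories with $O(s^3)$ claims are now involved. On these, the likelihoods \eqref{eq:lik} are bounded above and below, and are Lipschitz in all time variables, with constants $2^{\pm\mathrm{poly}(s)}$. Each application of $G$ integrates against a ratio of two likelihoods. By induction, the iterates are Lipschitz with constants $2^{\mathrm{poly}(s)}$. We may therefore replace all integrals and minima by sums and minima over grids of mesh $2^{-\mathrm{poly}(s)}$. Evaluating the $O(s)$ nested levels depth first takes polynomial space.

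\emph{Proof of (ii).} Let $u$ be the strategy produced by the algorithm. By Lemma \ref{lem:chain}, $J(u)\le\inf J+o(S/r)$. Put
\[
\Xi\doteq\E^\Q\bigl[M^u_L\mathbf 1_{A_-}\bigr]=-\E^\Q\bigl[M^u_L\mathbf 1_{A_+}\bigr].
\]
For a Yes instance, Eq.~\eqref{eq:dich} and Proposition \ref{prop:low} with $A=A_+$ give $\Xi\le o(S/r)$. For a No instance, the same results with $A=A_-$ give $\Xi\ge S/(8r)-o(S/r)$.

It remains to estimate $\Xi$. We simulate the first block under $\Q$ by thinning, using the explicit filter \eqref{eq:p}. We replace the time integral in $M^u_L$ by $L$ times its integrand at a uniform time. This gives an unbiased estimator of $\Xi$ with second moment $O(L^2)$, which calls the algorithm $O(L)$ times on average. The digits of the uniform variables are generated on demand, and polynomial precision in the thinning changes the mean by $o(1)$. So $O(L^2)$ runs estimate $\Xi$ within $1$ with probability at least $3/4$, which decides the instance.

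\emph{Proof of (iii).} By Eq.~\eqref{eq:dich} and the hypothesis, a No instance has a circuit of polynomial size with $J(u)\le-S/(3r)$. For a Yes instance, every strategy has $J(u)\ge-S/(6r)$. We claim that the value $J(u)$ of a given circuit can be estimated within $O(1)$ in randomized polynomial time with an NP oracle. Guessing the circuit then recognizes the No instances within PH, so that $\mathrm{PSPACE}=\mathrm{PH}$.

By \eqref{eq:tail}, we may restrict $\E[\cE^u_T]$ to histories with at most $T^2$ claims. We group them into cells according to the claim sizes and polynomially many digits of the claim times, including all the digits read by the circuit. The volume of each cell is explicit. With enough digits, $\log(\cL_T\cE^u_T)$ varies by at most $1$ on each cell. This logarithm can be estimated within $1$ by sampling the time integral in $\cE^u_T$. By Hoeffding's inequality and a union bound, one list of polynomially many sampling times works for all cells with high probability.

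Thus, up to a constant factor, $\E[\cE^u_T]$ is a sum of exponentially many nonnegative terms, each computable in polynomial time. By the approximate counting theorem of \citet{St}, such a sum can be approximated within a factor $2$ in randomized polynomial time with an NP oracle. This proves the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

When premia follow the filter, each claim carries news about future business, and the insurer has to decide how much of that news to hedge. We have shown that this makes optimal reinsurance PSPACE-complete in a model where filtering and the full information problem are both easy. If the aggregate risk $K$ is bounded, a fixed accuracy requires only polynomially many filter calls, whatever the dimension of the filter.

The hardness theorem is a worst-case statement. Its chains have many states, and it does not preclude efficient methods for a few regimes or for rapidly mixing factors. Its proof uses the expected value principle and the condition $\eta z_0>\log(1+\theta)$, and we do not know whether these can be removed. The upper bound counts filter calls and does not address the cost of filtering a general factor. It also remains open whether, for bounded $K$, the cost can be made polynomial in $n$ and $1/\varepsilon$ jointly.

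\end{document}
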